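# Alternative regularization methods with oscillating parameters for nonexpansive mappings in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a Hadamard space, let $T:X\to X$ be a nonexpansive mapping with a fixed point, and let $h:X\to X$ be a continuous strong pseudo-contraction of at most linear growth. We study the method $x_{n+1}=T(\lambda_nh(x_n)\oplus(1-\lambda_n)x_n)$, where $\lambda_n\to0$ and $\sum\lambda_n=\infty$, without the usual condition on consecutive parameters. We assume instead that $T$ is compact, or that the parameters asymptotically put no weight on sets of Banach density zero, as is the case whenever $\lambda_n\asymp n^{-\beta}$ with $0<\beta\le1$. We first characterize when $(x_n)$ is asymptotic to a given almost periodic orbit of $T$. Next we prove that, if the $\lambda$-weighted means of $(\zeta^n)$ exist for all $|\zeta|=1$, then $(x_n)$ is asymptotic to such an orbit, which is determined by an averaged variational inequality. If these means vanish for $\zeta\ne1$, then $(x_n)$ converges strongly to the solution of the variational inequality over $\operatorname{Fix}(T)$. In particular, when $a_n=(n+1)\lambda_n$ lies between two positive constants, the method converges to this solution for all such $X,T,h$ and all initial points if and only if $\frac1N\sum_{n<N}a_n\zeta^n\to0$ for all $|\zeta|=1$, $\zeta\neq1$. Finally, we show that the upper bound on $a_n$ cannot be replaced by any function tending to infinity. These results extend the main theorem of Yang and He in the space, in the mapping $h$ and in the parameters.

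**MSC:** 47H09; 47H10; 47J25; 53C23

**Keywords:** nonexpansive mapping; Hadamard space; strong pseudo-contraction; general alternative regularization method; almost periodic orbit

## 1 Introduction

Let $(X,d)$ be a Hadamard space. This means that $X$ is a complete metric space in which any two points $x,y$ are joined by a geodesic segment such that

$$d^2\bigl(ty\oplus(1-t)x,z\bigr)\le t\,d^2(y,z)+(1-t)d^2(x,z)-t(1-t)d^2(x,y)\tag{1.1}$$

for all $z\in X$ and $t\in[0,1]$. Here $ty\oplus(1-t)x$ is the point of the segment at distance $t\,d(x,y)$ from $x$. The segment is unique and depends continuously on its endpoints. Closed convex subsets of Hilbert spaces, Hadamard manifolds and complete metric trees are examples [1, 2]. Throughout, $T:X\to X$ is nonexpansive, *i.e.*, $d(Tx,Ty)\le d(x,y)$, and its fixed point set $\operatorname{Fix}(T)$, which is closed and convex, is nonempty. We call $T$ *compact* if it maps bounded sets to relatively compact sets. This is automatic when $X$ is locally compact.

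Recall the quasilinearization of Berg and Nikolaev [3],

$$\langle\overrightarrow{vw},\overrightarrow{xy}\rangle=\tfrac12\bigl[d^2(v,y)+d^2(w,x)-d^2(v,x)-d^2(w,y)\bigr],$$

which equals $\langle w-v,y-x\rangle$ in a Hilbert space. A mapping $h:D\to X$, where $D\subset X$, is a *strong pseudo-contraction* if there is $\alpha\in[0,1)$ with

$$\langle\overrightarrow{h(x)h(y)},\overrightarrow{xy}\rangle\le\alpha\,d^2(x,y),\quad\forall x,y\in D.\tag{1.2}$$

We call $h$ *admissible* if it is also continuous and $d(h(x),o)\le L(1+d(x,o))$ on $D$ for some $o\in X$ and $L>0$. Every Lipschitzian strong pseudo-contraction is admissible. So is the non-Lipschitzian mapping $\exp_o(rv)\mapsto\exp_o(-\sqrt r\,v)$ ($\|v\|=1$, $r\ge0$) of a Hadamard manifold, by the triangle inequality. Put

$$V(p,x)=\langle\overrightarrow{p\,h(p)},\overrightarrow{px}\rangle=\tfrac12\bigl[d^2(p,h(p))+d^2(p,x)-d^2(h(p),x)\bigr].$$

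In a Hilbert space, $V(p,x)=\langle h(p)-p,x-p\rangle$. The variational inequality problem asks for $x^*\in\operatorname{Fix}(T)$ such that

$$V(x^*,x)\le0,\quad\forall x\in\operatorname{Fix}(T).\tag{1.3}$$

For admissible $h$ it has exactly one solution (Lemma 2.3).

For constant $h\equiv u$, the classical method for (1.3) is Halpern's iteration [4]

$$y_{n+1}=\lambda_nu\oplus(1-\lambda_n)Ty_n,\quad n\ge0,\tag{1.4}$$

where $(\lambda_n)\subset(0,1)$. Moudafi's viscosity method [5] replaces $u$ with $f(y_n)$ for a contraction $f$. The standard conditions on the parameters, which come from Halpern [4], Wittmann [6] and Xu [7], are:

(i) $\lambda_n\to0$;

(ii) $\sum_{n=0}^\infty\lambda_n=\infty$;

(iii) $\sum_{n=0}^\infty|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_{n+1}/\lambda_n\to1$.

**Theorem 1.1** (Saejung [8]; Wangkeeree and Preechasilp [9]) *Under* (i)-(iii), *Halpern's iteration and the viscosity method converge strongly in every Hadamard space to the solution of* (1.3), *with $h\equiv u$ and $h=f$ respectively.*

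Yang and He [10] observed that the viscosity method may fail for strong pseudo-contractions. Extending a scheme of Xu [11], they considered the general alternative regularization method

$$x_{n+1}=T\bigl(\lambda_nh(x_n)\oplus(1-\lambda_n)x_n\bigr),\quad n\ge0.\tag{1.5}$$

In a Hilbert space this is a form of Yamada's hybrid steepest descent method [12].

**Theorem 1.2** ([10, Theorem 3.1]) *If $X$ is a closed convex subset of a Hilbert space, $h:X\to X$ is a Lipschitzian strong pseudo-contraction and* (i)-(iii) *hold, then* (1.5) *converges strongly to $x^*$.*

Conditions (i) and (ii) alone are not sufficient [13]. Several substitutes for (iii) are known; see the list in [14] and the condition

$$|\lambda_{n+1}-\lambda_n|\le o(\lambda_{n+1})+\sigma_n,\qquad\sigma_n\ge0,\quad\sum\sigma_n<\infty,\tag{1.6}$$

of Cho, Kang and Zhou [15], which covers both alternatives in (iii). Conditions of this kind make the parameters vary slowly, so that $d(x_n,Tx_n)\to0$ can be proved first.

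This paper asks what (1.5) does in a Hadamard space when the parameters oscillate. To state the answer, write $\lambda(I)=\sum_{k\in I}\lambda_k$. A *window sequence* is a sequence of finite intervals $I_j\subset\mathbb N$ with $\min I_j\to\infty$ and $\sup_j\lambda(I_j)<\infty$. A bounded complex sequence $f$ is *negligible* if $\sum_{k\in I_j}\lambda_kf(k)\to0$ for every window sequence. A set $Z\subset\mathbb N$ has *Banach density zero* if $|Z\cap I|/|I|\to0$ as the length of the interval $I$ tends to infinity, uniformly in its position. We consider three conditions:

(N) the indicator of every set of Banach density zero is negligible;

(H) for every $\zeta\in\mathbb C$ with $|\zeta|=1$ there is a constant $c(\zeta)$ such that $\zeta^k-c(\zeta)$ is negligible;

(R) condition (H) holds with $c(\zeta)=0$ for all $\zeta\ne1$.

Conditions (i)-(iii) imply all three, and (N) holds whenever $\lambda_n\asymp n^{-\beta}$ with $0<\beta\le1$ (Lemma 2.6). Suppose that $h$ is admissible, that (i) and (ii) hold, and that either (N) holds or $T$ is compact. We prove that $(x_n)$ is then asymptotic to an almost periodic orbit of $T$ under (H), and converges to $x^*$ under (R).

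A simple example illustrates both cases. Take $X=\mathbb R$, $Tx=-x$, $h\equiv1$ and $\lambda_n=\frac{2+(-1)^n}{4(n+1)}$. Then $w_n=(-1)^nx_n$ satisfies

$$w_{n+1}=(1-\lambda_n)w_n+\lambda_n(-1)^n,$$

and $w_n\to c(-1)=\frac12$. So $(x_n)$ approaches the periodic orbit $\pm\frac12$. In contrast, the parameters $\lambda_n=\frac{2+\cos(n^2)}{4(n+1)}$ violate (1.6) but give convergence for every $X$, $T$ and admissible $h$ (Remark 4.2).

Several ingredients of the proofs are classical. Condition (R) is modeled on the criterion of Blum and Eisenberg [16] for weighted linear ergodic averages. The almost periodic behavior of relatively compact nonexpansive orbits is known [17, 18]. To do without compactness, we apply Furstenberg's passage from sets of positive density to invariant measures [19] to limits of squared distance functions. The example in Section 4 combines Sidon sets of Erdős-Turán type [20] with cones of the kind used in [21] to build Hadamard spaces from graphs.

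Section 2 collects lemmas and Section 3 proves the convergence theorems. Section 4 shows that (i), (ii) and (R) are necessary for convergence for all data, and that (N) cannot be omitted in general. We do not characterize the sequences that violate (N) and still work in all Hadamard spaces.

We use the following notation.

1. For a bounded real sequence $f$, we write $f(k)\preceq0$ if $\limsup_j\sum_{k\in I_j}\lambda_kf(k)\le0$ for every window sequence.
2. $A$ is the set of *almost periodic points* of $T$, that is, the union of all compact sets $K\subset X$ with $T(K)=K$.
3. $\lambda_n\asymp\gamma_n$ means that $\lambda_n/\gamma_n$ eventually lies between two positive constants.

## 2 Preliminaries

We call $G:X\to\mathbb R$ *strongly convex* if it satisfies (1.1) in place of $d^2(\cdot,z)$.

**Lemma 2.1** ([1, Chapter 2]) *The metric projection $P_D$ onto a nonempty closed convex set $D\subset X$ is well defined and nonexpansive. A continuous, nonnegative, strongly convex function $G$ has a unique minimizer $z$, and $G(x)\ge G(z)+d^2(x,z)$ for all $x$.*

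In the next two lemmas, $D\subset X$ is nonempty, closed and convex, $h:D\to X$ is admissible, $\eta=1-\alpha$, and $U_tx=th(x)\oplus(1-t)x$.

**Lemma 2.2** *For each bounded $B\subset D$ there is a constant $C$ such that, for $t\in[0,1]$,*

$$d^2(U_tx,U_ty)\le(1-2\eta t)d^2(x,y)+Ct^2,\quad x,y\in B,\tag{2.1}$$

$$d^2(U_tx,q)\le(1-2\eta t)d^2(x,q)+2tV(q,x)+Ct^2\bigl(1+d^2(x,q)\bigr),\quad x\in D,\ q\in B.\tag{2.2}$$

*Moreover, for each $q\in D$ there are $t_0\in(0,\frac12)$ and $r>0$ such that*

$$d(U_tx,q)\le\max\{d(x,q),r\},\quad x\in D,\ 0\le t\le t_0.\tag{2.3}$$

*Proof* Applying (1.1) in each argument gives

$$d^2\bigl(tv\oplus(1-t)x,\;tw\oplus(1-t)y\bigr)\le(1-t)^2d^2(x,y)+t^2d^2(v,w)+2t(1-t)\langle\overrightarrow{vw},\overrightarrow{xy}\rangle.$$

Note that $(1-t)^2+2t(1-t)\alpha\le1-2\eta t+t^2$. The choice $v=h(x)$, $w=h(y)$ yields (2.1). For (2.2), choose $v=h(x)$ and $y=w=q$. Then use the growth bound, the inequality $|V(q,x)|\le d(q,h(q))d(q,x)$, and

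$$\langle\overrightarrow{h(x)q},\overrightarrow{xq}\rangle=\langle\overrightarrow{h(x)h(q)},\overrightarrow{xq}\rangle+V(q,x)\le\alpha d^2(x,q)+V(q,x).$$

Finally, $2V(q,x)\le\frac\eta2d^2(x,q)+\frac2\eta d^2(q,h(q))$. If $Ct_0\le\eta/2$ and $t\le t_0$, the right side of (2.2) is therefore at most $(1-\eta t)d^2(x,q)+\eta tr^2$ for a suitable $r$. This proves (2.3). □

**Lemma 2.3** *There is exactly one $p\in D$ with $V(p,q)\le0$ for all $q\in D$.*

*Proof* Uniqueness follows from

$$V(p,q)+V(q,p)=d^2(p,q)-\langle\overrightarrow{h(p)h(q)},\overrightarrow{pq}\rangle\ge\eta\,d^2(p,q).$$

For existence, fix $q_0\in D$ and take $t_0,r$ from (2.3) for $q_0$. For $0<t\le t_0$ put $y_n=(P_DU_t)^nq_0$. Then $d(y_n,q_0)\le r$, and (2.1) gives

$$d^2(y_{n+m},y_n)\le(1-2\eta t)^nr^2+Ct/(2\eta).$$

Hence some term $p_t$ of this sequence lies within $C_1\sqrt t$ of all later terms, with $C_1$ independent of $t$. For $q\in D$, (2.2) gives

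$$2t\bigl[V(q,y_n)-\eta d^2(y_n,q)\bigr]\ge d^2(y_{n+1},q)-d^2(y_n,q)-C_2t^2.$$

The increments of a bounded real sequence have nonnegative upper limit, and the bracket is Lipschitzian in $y_n$ on bounded sets. Thus

$$V(q,p_t)\ge\eta\,d^2(p_t,q)-C_3\sqrt t,\tag{2.4}$$

where $C_2,C_3$ are uniform in $t$ and in $q$ from a bounded set. Also, (1.1) with $z=h(q)$ shows that, for $a,b\in D$,

$$sV(q,b)+(1-s)V(q,a)\le0\quad\text{if }q=sb\oplus(1-s)a.\tag{2.5}$$

Let $q$ be the midpoint of $p_t$ and $p_{t'}$. Then (2.4) and (2.5) give $\frac\eta2d^2(p_t,p_{t'})\le C_3(\sqrt t+\sqrt{t'})$. So $p_t$ tends to some $p\in D$ as $t\to0$, and $V(q,p)\ge0$ for all $q\in D$.

We finish with Minty's device. For $b\in D$ and $q_s=sb\oplus(1-s)p$ with $s>0$, (2.5) gives $V(q_s,b)\le0$. Letting $s\to0$ yields $V(p,b)\le0$. □

A scalar sequence is *almost periodic* if it is a uniform limit of linear combinations of the sequences $(\zeta^k)$, $|\zeta|=1$.

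**Lemma 2.4**

(a) *$A$ is closed and convex, it contains $\operatorname{Fix}(T)$, and $T$ maps $A$ isometrically onto itself.*

(b) *If $p,q\in A$ and $F:X\times X\to\mathbb R$ is continuous, then $F(T^kp,T^kq)$ is almost periodic.*

(c) *If $X$ is separable, then $\mu(A)=1$ for every $T$-invariant Borel probability measure $\mu$.*

*Proof* (a) Clearly $\operatorname{Fix}(T)\subset A=T(A)$. Any two points of $A$ lie in one compact set $K$ with $T(K)=K$. A nonexpansive surjection of a compact metric space is an isometry [22, Theorem 1.6.15], so $T$ is isometric on $A$. By nonexpansiveness and the uniqueness of geodesics, $T(tb\oplus(1-t)a)=tTb\oplus(1-t)Ta$ for $a,b\in K$. Hence $T$ maps the compact set $\{tb\oplus(1-t)a:a,b\in K\}$ onto itself, and $A$ is convex.

Every $z\in A$ has a totally bounded orbit and satisfies $\inf_{n\ge1}d(T^nz,z)=0$. Conversely, these two properties imply that the orbit closure is compact and is mapped onto itself, so that $z\in A$. Both properties pass to limits because all $T^n$ are nonexpansive. Thus $A$ is closed.

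(b) Take $K$ as above containing $p$ and $q$. The map $(a,b)\mapsto(F(T^ka,T^kb))_{k\in\mathbb Z}$ is continuous from $K\times K$ into $\ell^\infty(\mathbb Z)$. Its compact range contains all translates of the given sequence. By the Bochner-Bohr theorem [23], a bounded sequence on $\mathbb Z$ with a relatively compact set of translates is almost periodic.

(c) The support of $\mu$ has full measure. Let $z$ belong to it and let $\varepsilon>0$. Invariance and nonexpansiveness give $\mu(B(T^nz,\varepsilon))\ge\mu(B(z,\varepsilon))>0$. So every $2\varepsilon$-separated subset of the orbit is finite. By Poincaré recurrence, some point of $B(z,\varepsilon)$ returns to this ball at a time $n\ge1$, whence $d(T^nz,z)\le2\varepsilon$. Thus $z$ has the two properties used in (a). □

**Lemma 2.5** *Assume* (i) *and* (ii). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-c\lambda_n)s_n+\lambda_nb_n$, where $c>0$, $(b_k)$ is bounded and $b_k\preceq0$. Then $s_n\to0$.*

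*Proof* Fix $\varepsilon>0$ and put $\beta=c\varepsilon/4$. Choose $N$ so that $\lambda_k\le\frac12$ for $k\ge N$, and $\sum_I\lambda_kb_k\le\beta$ for all intervals $I\subset[N,\infty)$ with $\lambda(I)\le1$. Splitting into such intervals gives $\sum_I\lambda_kb_k\le\beta(1+2\lambda(I))$ for every finite interval $I\subset[N,\infty)$.

Consequently, if $s_k>\varepsilon$ on $I=[m,n-1]$ with $m\ge N$, then

$$s_n\le s_m+\beta-2\beta\lambda(I).$$

By (ii), $s_l\le\varepsilon$ for some $l\ge N$. For large $n$, take the last such $l<n$. Then $s_{l+1}\le\varepsilon+\beta$, and hence $s_n\le\varepsilon+2\beta$. □

**Lemma 2.6**

(a) *Conditions* (i) *and* (1.6) *imply* (N) *and* (R). *In particular, so do* (i)-(iii).

(b) *If $\lambda_n\asymp\gamma_n$ and $(\gamma_n)$ satisfies* (i)-(iii), *then $(\lambda_n)$ satisfies* (i), (ii) *and* (N).

(c) *If $\lambda_n=a_n/(n+1)$ with $a_n\asymp1$, then a bounded sequence $f$ is negligible if and only if $\frac1N\sum_{k<N}a_kf(k)\to0$.*

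*Proof* (a) By (1.6), $\sum_{I_j}|\lambda_{k+1}-\lambda_k|\to0$ for every window sequence. Summation by parts shows that $f(k+1)-f(k)$ is negligible for every bounded $f$. Taking $f(k)=\zeta^k$ gives (R). Also, $1_Z(k)-\frac1m\sum_{i<m}1_Z(k+i)$ is negligible for every $m$. If $Z$ has Banach density zero, the subtracted average tends to zero uniformly as $m\to\infty$. This gives (N).

(b) The two sequences have the same window sequences, and $1_Z\ge0$, so (a) applies.

(c) Here the window sequences are those with $\min I_j\to\infty$ and $\max I_j/\min I_j$ bounded. With $S_N=\frac1N\sum_{k<N}a_kf(k)$ we have

$$\lambda_kf(k)=S_{k+1}-S_k+S_k/(k+1),$$

so $S_N\to0$ implies that $f$ is negligible. Conversely, let $f$ be negligible and $0<\varepsilon<1$. Abel's inequality gives

$$\Bigl|\frac1N\sum_{\varepsilon N\le k<N}a_kf(k)\Bigr|\le\max_{\varepsilon N\le m<N}\Bigl|\sum_{m\le k<N}\lambda_kf(k)\Bigr|\to0.$$

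The remaining terms of $S_N$ contribute $O(\varepsilon)$. □

## 3 Algorithm with oscillating parameters

In this section $h:X\to X$ is admissible, $(\lambda_n)\subset(0,1)$ satisfies (i) and (ii), and $(x_n)$ is generated by (1.5) from an arbitrary $x_0\in X$. By (i) and (2.3) with $q\in\operatorname{Fix}(T)$, the sequences $(x_n)$ and $(h(x_n))$ are bounded.

We begin with a necessary condition.

**Lemma 3.1** *If $p\in A$ and $d(x_n,T^np)\to0$, then $V(T^kp,T^kq)\preceq0$ for every $q\in X$.*

*Proof* Put $p_k=T^kp$ and $q_k=T^kq$. By (1.1),

$$d^2(x_{k+1},q_{k+1})\le d^2(x_k,q_k)-2\lambda_kV(x_k,q_k)+\lambda_k^2d^2(x_k,h(x_k)).$$

The sequence $d(p_k,q_k)$ is nonincreasing, so $d(x_k,q_k)$ converges. Summing over windows gives $V(x_k,q_k)\preceq0$. Since $h$ is continuous and $(p_k)$ is relatively compact, $V(x_k,q_k)-V(p_k,q_k)\to0$. □

Our first theorem is a converse in which only almost periodic orbits need to be tested.

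**Theorem 3.2** *Assume that* (N) *holds or that $T$ is compact, and let $p\in A$. Then $d(x_n,T^np)\to0$ if and only if*

$$V(T^kp,T^kq)\preceq0,\quad\forall q\in A.\tag{3.1}$$

*Proof* By Lemma 3.1 we only need to prove sufficiency. Put $p_k=T^kp$ and $u_k=h(p_k)$. Let $r$ bound $d(x_k,p_k)$, $d(u_k,p_k)$ and $d(x_k,h(x_k))$. By (2.2), $s_k=d^2(x_k,p_k)$ satisfies

$$s_{k+1}\le(1-2\eta\lambda_k)s_k+\lambda_k\bigl(2V(p_k,x_k)+C\lambda_k\bigr).$$

By Lemma 2.5 it is enough to show that $V(p_k,x_k)\preceq0$. So let $(I_j)$ be a window sequence with $\lambda(I_j)\le\Lambda$. Passing to a subsequence, we may assume that

$$\ell=\lim_j\sum_{k\in I_j}\lambda_kV(p_k,x_k)$$

exists, and we must prove $\ell\le0$.

We may also assume that $X$ is separable. Indeed, take the smallest set that contains $x_0$, $p$ and a fixed point and is closed under $T$, $h$ and geodesic combinations with rational $t$. This set is countable, and its closure is convex and invariant under $T$ and $h$.

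*Step 1: a compact space of functions.* Fix $\tau\in(0,1)$ and define

$$G_k(z)=(1-\tau)d^2(z,p_k)+\tau d^2(z,x_k).$$

By (1.1), $G_k$ is strongly convex and $G_k\ge\tau(1-\tau)d^2(p_k,x_k)$, with equality at $\tau x_k\oplus(1-\tau)p_k$. Since $d(x_{k+1},Tx_k)\le r\lambda_k$, each bounded set $B$ admits a constant $C_B$ with

$$G_{k+1}(Tz)\le G_k(z)+C_B\lambda_k,\quad z\in B.\tag{3.2}$$

On bounded sets the $G_k$ are uniformly bounded and uniformly Lipschitzian. Hence their closure $\mathcal G$ under pointwise convergence is compact and metrizable, and convergence in $\mathcal G$ is uniform on compact sets. All members of $\mathcal G$ are continuous, nonnegative and strongly convex.

Let $\sigma$ be the shift on $\mathcal G^{\mathbb N}$, let $\omega_k=(G_k,G_{k+1},\dots)$, and let $\Omega$ be the set of cluster points of $(\omega_k)$. Write $G_\omega$ for the first coordinate of $\omega$. By (3.2),

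$$G_{\sigma\omega}(Tz)\le G_\omega(z),\quad\omega\in\Omega,\ z\in X.\tag{3.3}$$

For nonempty $Y\subset X$ put $m_Y(\omega)=\inf_YG_\omega$. This function is bounded and upper semicontinuous, and it is continuous when $Y$ is compact. Consider the Borel set

$$E=\{\omega\in\Omega:m_A(\omega)>m_X(\omega)\}.$$

*Step 2: $\mu(E)=0$ for every $\sigma$-invariant Borel probability measure $\mu$ on $\Omega$.* Let $z(\omega)$ be the minimizer of $G_\omega$. It is a Borel function of $\omega$. Indeed, by Lemma 2.1 it is the limit, as $n\to\infty$, of the first term of a fixed dense sequence at which $G_\omega<m_X(\omega)+1/n$. By (3.3),

$$m_X(\sigma\omega)\le G_{\sigma\omega}(Tz(\omega))\le m_X(\omega).$$

The outer terms have the same integral, so $z(\sigma\omega)=Tz(\omega)$ almost everywhere. The distribution of $z$ is therefore $T$-invariant. By Lemma 2.4(c), $z(\omega)\in A$ almost everywhere, which proves the claim.

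*Step 3: the parameters give no weight to $E$.* Passing to a further subsequence, we may assume that the measures $\nu_j=\sum_{k\in I_j}\lambda_k\delta_{\omega_k}$ converge weakly to a finite measure $\nu$. This measure is carried by $\Omega$. We claim that $\nu(E)=0$.

Suppose first that $T$ is compact. Then $(x_k)$ is relatively compact. Since $d(x_{k+1},Tx_k)\to0$, its set of cluster points is mapped onto itself by $T$, and so lies in $A$. For $\omega\in\Omega$ we thus have $G_\omega=(1-\tau)d^2(\cdot,a)+\tau d^2(\cdot,b)$ with $a,b\in A$. Its minimizer $\tau b\oplus(1-\tau)a$ lies in $A$, so $E$ is empty.

Suppose now that (N) holds and that $\nu(E)>0$. Choose a compact set $F\subset E$ and $c>0$ with $\nu(F)>c$. Let $O_i$ be the open $1/i$-neighborhood of $F$ in $\mathcal G^{\mathbb N}$. By weak convergence there are $j_1<j_2<\cdots$ with $\nu_{j_i}(O_i)>c$. Put

$$Z=\bigcup_i\{k\in I_{j_i}:\omega_k\in O_i\}.$$

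Then $1_Z$ is not negligible. By (N), there are $\beta>0$ and intervals $W_l$ with $|W_l|\to\infty$ and $|Z\cap W_l|\ge\beta|W_l|$. Deleting the first $\lfloor\sqrt{|W_l|}\rfloor$ elements and decreasing $\beta$, we may assume that $\min W_l\to\infty$.

Let $\mu$ be a weak cluster point of the measures $|W_l|^{-1}\sum_{k\in W_l}\delta_{\omega_k}$. It is a $\sigma$-invariant probability measure on $\Omega$. For each $i$, all but finitely many $k\in Z$ satisfy $\omega_k\in O_i$, so $\mu(\overline{O_i})\ge\beta$. Hence $\mu(F)\ge\beta$, contrary to Step 2.

*Step 4: reduction to a compact invariant set.* Fix $t\in(0,1)$ and $\varepsilon>0$. As $A$ is separable, there are increasing compact sets $K_n\ni p$ with $T(K_n)=K_n$ whose union is dense in $A$. Then $m_{K_n}\downarrow m_A$. By Step 3, one of these sets, denoted by $K$, satisfies $\int(m_K-m_X)\,d\nu\le\varepsilon$. The set

$$K'=\{th(a)\oplus(1-t)b:a,b\in K\}$$

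is also compact. Since $m_K-m_{K'}$ is continuous and $m_{K'}\ge m_X$,

$$\lim_j\sum_{k\in I_j}\lambda_k\bigl(m_K(\omega_k)-m_{K'}(\omega_k)\bigr)\le\varepsilon.\tag{3.4}$$

*Step 5: boundedly many orbits in $K$ nearly minimize the $G_k$.* By (3.2), the sequence $e_k=m_K(\omega_k)-C_K\sum_{i<k}\lambda_i$ is nonincreasing. Since $0\le m_K(\omega_k)\le G_k(p_k)\le r^2$, its total decrease on $I_j$ is at most $r^2+C_K\Lambda$.

Choose $\delta>0$ with $\delta(r^2+C_K\Lambda)\le\varepsilon$. For large $j$, condition (i) lets us split $I_j$ into at most $2\Lambda/\delta+1$ intervals $J$ with $\lambda(J)\le\delta$. For such an interval $J=[m,n]$, choose $q_J\in K$ so that $T^mq_J$ minimizes $G_m$ on $K$. This is possible because $T(K)=K$. Put $y_k=T^kq_J$ for $k\in J$, suppressing the dependence on $j$. By (3.2),

$$G_k(y_k)-m_K(\omega_k)\le e_m-e_k\le e_m-e_n,\quad k\in J.$$

Multiply by $\lambda_k$, sum over $I_j$ and use (3.4). For $\Delta_k=G_k(y_k)-m_{K'}(\omega_k)$ we obtain

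$$\limsup_j\sum_{k\in I_j}\lambda_k\Delta_k\le2\varepsilon.\tag{3.5}$$

The map $q\mapsto(V(p_k,T^kq))_k$ is continuous from the compact set $K$ into $\ell^\infty$. So, along any window sequence, (3.1) holds uniformly in $q\in K$. As the number of intervals $J$ is bounded,

$$\limsup_j\sum_{k\in I_j}\lambda_kV(p_k,y_k)\le0.\tag{3.6}$$

*Step 6: conclusion.* The point $tu_k\oplus(1-t)y_k$ lies in $K'$. Strong convexity gives

$$m_{K'}(\omega_k)\le tG_k(u_k)+(1-t)G_k(y_k)-t(1-t)d^2(u_k,y_k).$$

Rearranging and using the lower bound for $G_k$ from Step 1, we get

$$G_k(u_k)\ge\tau(1-\tau)d^2(p_k,x_k)+(1-t)d^2(u_k,y_k)-\Delta_k/t.$$

The definitions also give

$$2\tau V(p_k,x_k)=d^2(u_k,p_k)+\tau d^2(p_k,x_k)-G_k(u_k)$$

and $d^2(u_k,p_k)-d^2(u_k,y_k)\le2V(p_k,y_k)$. Combining these three relations,

$$2\tau V(p_k,x_k)\le(\tau^2+t)r^2+2(1-t)V(p_k,y_k)+\Delta_k/t.$$

By (3.5) and (3.6), $2\tau\ell\le(\tau^2+t)r^2\Lambda+2\varepsilon/t$. Letting $\varepsilon\to0$ and then $t\to0$ gives $2\ell\le\tau r^2\Lambda$. Since $\tau$ was arbitrary, $\ell\le0$. □

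To identify the limiting orbit, fix a window sequence with $\lambda(I_j)\to1$ and a free ultrafilter $\mathcal U$, and put

$$M(f)=\lim_{\mathcal U}\sum_{k\in I_j}\lambda_kf(k).$$

This is a positive linear functional on $\ell^\infty$ with $M(1)=1$. The sequences $f$ for which $f-M(f)$ is negligible form a closed subspace. Under (H) we have $M(\zeta^k)=c(\zeta)$, so this subspace contains all almost periodic sequences. On these, $M$ does not depend on the choices made.

Our main result is the following.

**Theorem 3.3** *Let $X$ be a Hadamard space, $T:X\to X$ a nonexpansive mapping with a fixed point, and $h:X\to X$ a continuous strong pseudo-contraction of at most linear growth. Let $(\lambda_n)\subset(0,1)$ satisfy* (i), (ii) *and* (H). *Assume that* (N) *holds or that $T$ is compact. Then there is exactly one $p\in A$ such that*

$$M\bigl(V(T^kp,T^kq)\bigr)\le0,\quad\forall q\in A,\tag{3.7}$$

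*and $d(x_n,T^np)\to0$ for every $x_0\in X$. If* (R) *holds, then $(x_n)$ converges strongly to the solution $x^*$ of* (1.3).

*Proof* On the bounded sequences in $X$ define the pseudometric

$$\hat d\bigl((y_k),(z_k)\bigr)=M\bigl(d^2(y_k,z_k)\bigr)^{1/2}.$$

Termwise geodesics are geodesics for $\hat d$ and satisfy (1.1). Identifying points at distance zero and completing, we obtain a Hadamard space $\hat X$ [2, II.3.11].

By Lemma 2.4(a), $q\mapsto\hat q=(T^kq)_k$ maps $A$ isometrically onto a closed convex set $D\subset\hat X$. Define $\hat h:D\to\hat X$ by $\hat h(\hat q)=(h(T^kq))_k$. Applying $M$ to (1.2) shows that $\hat h$ is a strong pseudo-contraction. It inherits the growth bound, with a fixed point of $T$ as base point. It is continuous because $h$ is continuous and each orbit in $A$ is relatively compact.

Lemma 2.3, applied to $\hat h$, now gives a unique solution $p$ of (3.7). By Lemma 2.4(b), for $q\in A$ the sequence $V(T^kp,T^kq)$ differs from the nonpositive constant in (3.7) by a negligible sequence. Thus (3.1) holds, and Theorem 3.2 gives $d(x_n,T^np)\to0$.

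Under (R), $M$ is shift invariant on almost periodic sequences. Since $T(A)=A$, the point $Tp$ also solves (3.7), so $Tp=p$. Taking $q\in\operatorname{Fix}(T)$ in (3.7) shows that $p=x^*$. □

**Remark 3.4** By Lemma 2.6(a), Theorem 3.3 contains Theorem 1.2. It also applies to Halpern's iteration (1.4), because $x_n=Ty_n$ satisfies (1.5) with $h\equiv u$, and $d(y_{n+1},x_n)\to0$.

The viscosity method follows by Suzuki's reduction [24]. Let $(w_n)$ be generated by it with an $\alpha$-contraction $f$. Let $x^*$ be the fixed point of $P_{\operatorname{Fix}(T)}f$, and take $u=f(x^*)$ in (1.4). Then

$$d(w_{n+1},y_{n+1})\le\bigl(1-(1-\alpha)\lambda_n\bigr)d(w_n,y_n)+\alpha\lambda_nd(y_n,x^*).$$

By Lemma 2.5, Theorem 1.1 therefore remains true with (N) and (R) in place of (iii).

## 4 Sharpness of the conditions

Call $(\lambda_n)\subset(0,1)$ *universal* for a class of Hadamard spaces if, in every space of the class, (1.5) converges to $x^*$ for every nonexpansive $T$ with a fixed point, every admissible $h$ and every $x_0$.

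**Theorem 4.1**

(a) *A sequence is universal for locally compact Hadamard spaces if and only if it satisfies* (i), (ii) *and* (R).

(b) *A sequence satisfying* (N) *is universal for all Hadamard spaces if and only if it satisfies* (i), (ii) *and* (R).

(c) *A sequence $\lambda_n=a_n/(n+1)$ with $a_n\asymp1$ is universal for all Hadamard spaces if and only if $\frac1N\sum_{n<N}a_n\zeta^n\to0$ for all $|\zeta|=1$, $\zeta\neq1$.*

*Proof* Sufficiency in (a) and (b) is Theorem 3.3. For necessity take $X=\mathbb C$ and make three choices.

For $Tx=-x$ and $h\equiv1$, we have $x_n\to0$ and $\lambda_n(1-x_n)=-x_{n+1}-x_n$. This gives (i).

For $Tx=x$, $h\equiv0$ and $x_0=1$, we get $\prod(1-\lambda_n)=0$. This gives (ii).

For $Tx=\zeta x$ with $\zeta\neq1$ and $h\equiv1$, Lemma 3.1 gives $\operatorname{Re}(\zeta^kq)\preceq0$ for $q=\pm1,\pm\mathrm i$. This is (R).

Part (c) follows from (b) and Lemma 2.6. □

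**Remark 4.2** By Weyl's equidistribution theorem, $a_n=(2+\cos(n^2))/4$ satisfies the condition in (c). For $f(k)=\cos(k^2)$, the Cesàro means of $a_k(f(k+1)-f(k))$ tend to $-1/8$. So $f(k+1)-f(k)$ is not negligible, and the proof of Lemma 2.6(a) shows that (1.6) fails.

Our last result shows that the upper bound on $a_n$ in (c) cannot be relaxed. In particular, (N) cannot be omitted from (b).

**Theorem 4.3** *Let $\psi:\mathbb N\to[1,\infty)$ tend to infinity. There is a sequence $\lambda_n=a_n/(n+1)\in(0,1)$ with $\frac12\le a_n\le\psi(n)$ that satisfies* (i), (ii), (R) *and the limit condition in Theorem* 4.1(c), *and has the following property. For some Hadamard space, some isometry $T$ with a unique fixed point and some constant $h$, the sequence* (1.5) *diverges for every $x_0$.*

*Proof* *Step 1: a sparse set of integers.* Start with a large integer $D_1\ge100$. Given $D_j$, put $Q_j=100D_j^4$. Choose a multiple $N_j\ge jQ_j$ of $Q_j$ such that $\psi\ge Q_j$ on $[N_j,\infty)$, and put $D_{j+1}=100N_j$.

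Fix $j$, and write $D=D_j$, $Q=Q_j$ and $b_i=3D^2i+i^2$ for $0\le i\le D$. The sum $b_i+b_{i'}$ determines $i+i'$ and $i^2+i'^2$, and hence the unordered pair $\{i,i'\}$. Let

$$S_j=\{10Db_i+r_i:1\le i\le D\}\subset[0,Q),$$

where the $r_i$ are independent and uniform on $\{0,\dots,D-1\}$. Put $g_j(\theta)=D^{-1}\sum_{s\in S_j}e^{\mathrm is\theta}$.

For $\theta\notin2\pi\mathbb Z$ we have $|\mathbb Eg_j(\theta)|\le2/(D|1-e^{\mathrm i\theta}|)$. By Hoeffding's inequality, for each $\theta$ the event $|g_j(\theta)-\mathbb Eg_j(\theta)|\ge2D^{-1/4}$ has probability at most $4e^{-\sqrt D/2}$. If $D_1$ is large, then $4QDe^{-\sqrt D/2}<1$. So we can fix the $r_i$ to avoid this event at $QD$ equally spaced points of $[0,2\pi)$. Since $g_j-\mathbb Eg_j$ is $2Q$-Lipschitzian, its modulus is then at most $2D^{-1/4}+2\pi/D$ everywhere. Thus

$$g_j(\theta)\to0\quad\text{for every }\theta\notin2\pi\mathbb Z.\tag{4.1}$$

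Let $S=\bigcup_jS_j$ and $\xi=(1/D_j)_j\in\ell^2$. Let $\Gamma\subset\ell^2$ be the group of finitely supported sequences whose $j$th entry lies in $(Q_j/D_j)\mathbb Z$. Put $|k|_*=\operatorname{dist}(k\xi,\Gamma)$. We claim that elements of $S$ satisfy

$$|s_1-s_2|_*\ge8\ \text{ if }s_1\ne s_2,\qquad|s_1-s_2+s_3-s_4|_*\ge8\ \text{ if }\{s_1,s_3\}\cap\{s_2,s_4\}=\emptyset.\tag{4.2}$$

Indeed, let $S_j$ be the last block involved. Elements of earlier blocks have the form $10Db_0+r$ with $0\le r<D$. So the combination in question equals $10Dm+r'$ with $|r'|<2D$ and $|m|\le8D^3$. The property of the $b_i$ gives $m\neq0$. The combination is therefore at distance at least $8D$ from $Q\mathbb Z$, and the $j$th coordinate proves (4.2).

*Step 2: the parameters.* Let $Z_j=[N_j,2N_j)\cap(S_j+Q_j\mathbb Z)$, so that $|Z_j|=D_jN_j/Q_j$. Define

$$\lambda_k=\frac1{2(k+1)}+\sum_j\frac3{|Z_j|}1_{Z_j}(k).$$

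Then $\lambda_k\in(0,1)$, conditions (i) and (ii) hold, and $\frac12\le(k+1)\lambda_k\le\psi(k)$.

Let $\zeta=e^{\mathrm i\theta}\ne1$. The interval $[N_j,2N_j)$ consists of periods of length $Q_j$, and the second term of $\lambda_k$ gives each period mass at most $3/j$. So every interval $I$ satisfies

$$\Bigl|\frac3{|Z_j|}\sum_{k\in I\cap Z_j}\zeta^k\Bigr|\le3|g_j(\theta)|+\frac6j.$$

Along a window sequence the ratio of the endpoints is bounded, so each late window meets at most one $Z_j$. Together with (4.1) and the convergence of $\sum\zeta^k/(k+1)$, this proves (R).

The limit condition in Theorem 4.1(c) follows as in the proof of Lemma 2.6(c). Indeed, the intervals $[\varepsilon N,N)$ form a window sequence, and $\sum_{k<N}a_k=O(N)$.

If $k\in Z_j$ and $s\in S_j$ is its residue modulo $Q_j$, then $k-s$ is divisible by $Q_1,\dots,Q_j$. Hence

$$|k-s|_*\le2N_j\sum_{i>j}D_i^{-1}<\tfrac1{10}.\tag{4.3}$$

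*Step 3: the space.* Let $\Theta$ be the graph with two vertices and, for each $s\in S$, an edge $e_s$ of length $\pi/3$ from the first vertex to the second. Let $\mathcal T$ be its universal covering tree. Let $\rho:\pi_1(\Theta)\to\mathbb Z$ add the labels of the edges along a loop, with signs given by their directions. The group $\Pi=\pi_1(\Theta)\times\Gamma$ acts isometrically on the Hadamard space $Y=\mathcal T\times\ell^2$ by

$$(\gamma,v)(w,x)=\bigl(\gamma w,\;x+\rho(\gamma)\xi+v\bigr).$$

Every nontrivial element moves every point by at least $2\pi$. If $\gamma=1$, this holds because nonzero elements of $\Gamma$ have norm greater than $2\pi$. If the cyclically reduced loop of $\gamma$ has at least six edges, it holds in the factor $\mathcal T$. Otherwise this loop has two or four edges, and it holds in the factor $\ell^2$ by (4.2).

It follows that $\Sigma=Y/\Pi$ is complete and that $Y\to\Sigma$ is a nonexpansive, locally isometric covering. An open ball of radius $\pi$ in $Y$ contains at most one point of each orbit. So points of $\Sigma$ at distance less than $\pi$ have lifts at the same distance, and are joined by a geodesic. A geodesic triangle of perimeter less than $2\pi$ lifts to a closed geodesic triangle with the same side lengths. The lift satisfies the CAT(0) comparison inequality, and hence so does the original triangle. In particular, $\Sigma$ is CAT(1).

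Let $X$ be the Euclidean cone over $\Sigma$, with apex $o$ and metric

$$d^2(ra,r'a')=r^2+r'^2-2rr'\cos\min\{\pi,d_\Sigma(a,a')\}.$$

By Berestovskii's theorem, the cone over a complete CAT(1) space is a Hadamard space [2, I.5.9 and II.3.14]. The translation $(w,x)\mapsto(w,x-\xi)$ commutes with $\Pi$ and induces an isometry of $\Sigma$. This isometry has no fixed point, because $0<\|\xi\|<2\pi$. Its radial extension $T$ is an isometry of $X$ with $\operatorname{Fix}(T)=\{o\}$.

*Step 4: divergence.* Let $w_*\in\mathcal T$ be the base point over the first vertex, and let $w_s$ be its neighbor along $e_s$. The loop $e_se_{s'}^{-1}$ maps $(w_{s'},s'\xi)$ to $(w_s,s\xi)$. So the class $q=[w_s,s\xi]\in\Sigma$ does not depend on $s$. Let $u=[w_*,0]$, regard $\Sigma$ as the unit sphere of $X$, and take $h\equiv u$. Then

$$V(o,T^kq)=\cos\min\{\pi,d_\Sigma(u,T^kq)\}\ge-1.$$

Since $T^kq=[w_s,(s-k)\xi]$ for every $s\in S$, (4.3) gives $d_\Sigma(u,T^kq)\le\frac\pi3+\frac1{10}$ for $k\in Z_j$. Thus $V(o,T^kq)\ge\frac13$ on $Z_j$, and

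$$\sum_{N_j\le k<2N_j}\lambda_kV(o,T^kq)\ge-\frac12+3\cdot\frac13=\frac12.$$

The intervals $[N_j,2N_j)$ form a window sequence, so Lemma 3.1 shows that $x_n\not\to o$. Since $d(x_{n+1},Tx_n)\to0$, any limit of $(x_n)$ would be a fixed point of $T$. Hence $(x_n)$ diverges. □

## References

1. Bačák, M: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
2. Bridson, MR, Haefliger, A: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
3. Berg, ID, Nikolaev, IG: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata **133**, 195-218 (2008)
4. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
5. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
6. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
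7. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
8. Saejung, S: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**, Article ID 471781 (2010)
9. Wangkeeree, R, Preechasilp, P: Viscosity approximation methods for nonexpansive mappings in CAT(0) spaces. J. Inequal. Appl. **2013**, 93 (2013)
10. Yang, C, He, S: General alternative regularization methods for nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2014**, 203 (2014)
11. Xu, HK: An alternative regularization method for nonexpansive mappings with applications. Contemp. Math. **513**, 239-263 (2010)
12. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
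13. Suzuki, T: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602-613 (2009)
14. He, S, Xu, HK, Dong, QL, Mei, N: Convergence analysis of the Halpern iteration with adaptive anchoring parameters. arXiv:2505.10807
15. Cho, YJ, Kang, SM, Zhou, H: Some control conditions on iterative methods. Commun. Appl. Nonlinear Anal. **12**, 27-34 (2005)
16. Blum, J, Eisenberg, B: Generalized summing sequences and the mean ergodic theorem. Proc. Am. Math. Soc. **42**, 423-429 (1974)
17. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97-106 (1973)
18. Khatibzadeh, H, Pouladi, H: Almost periodicity and ergodic theorems for nonexpansive mappings and semigroups in Hadamard spaces. arXiv:1903.00629
19. Furstenberg, H: Recurrence in Ergodic Theory and Combinatorial Number Theory. Princeton University Press, Princeton (1981)
20. Erdős, P, Turán, P: On a problem of Sidon in additive number theory, and on some related problems. J. Lond. Math. Soc. **16**, 212-215 (1941)
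21. Kondo, T: CAT(0) spaces and expanders. Math. Z. **271**, 343-355 (2012)
22. Burago, D, Burago, Y, Ivanov, S: A Course in Metric Geometry. American Mathematical Society, Providence (2001)
23. Corduneanu, C: Almost Periodic Functions, 2nd edn. Chelsea, New York (1989)
24. Suzuki, T: Moudafi's viscosity approximations with Meir-Keeler contractions. J. Math. Anal. Appl. **325**, 342-352 (2007)
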